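# Sharpness of the Energy Estimates for Stationary Doubly Diffusive Flows over All Anisotropic Permeabilities in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy estimates underlying the control theory of stationary doubly diffusive flows use the permeability $K$ only through a lower bound $K^{-1}\ge\alpha I$. We show that they lose nothing in three dimensions when $K$ ranges over this whole class. Fix a bounded Lipschitz domain, the boundary data and the control. Then every divergence-free field in $H^1_0$ that satisfies the energy inequality strictly is a strong $H^1$ limit of exact solutions in smooth anisotropic media with $K^{-1}\ge\alpha I$. This fails in two dimensions. For linear buoyancy and linearly stratified boundary data of size $R$, we deduce a dichotomy governed by two explicit inequalities on the cross-diffusion matrix. If both hold, the uncontrolled state is unique for all $R$ and all $K$. Otherwise, for large $R$, uniqueness fails in some medium, and the largest $H^1$ norms of the velocity and of the scalars over all media have exact orders $R^{3/4}$ and $R^{5/4}$. The media depend on the target flow, and no uniform upper bound on $K^{-1}$ is imposed.

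## 1. Introduction

We consider the doubly diffusive flow model

$$
\begin{cases}
K^{-1}u+(u\cdot\nabla)u-\operatorname{div}(\nu(T)\nabla u)+\nabla p=F(y)+U,\quad \operatorname{div}u=0&\text{in }\Omega,\\
-\operatorname{div}(D\nabla y)+(u\cdot\nabla)y=0&\text{in }\Omega,\\
u=0,\quad y=y^D&\text{on }\Gamma=\partial\Omega .
\end{cases}\tag{1.1}
$$

Here $u$ is the velocity, $p$ the pressure, $y=(T,S)$ the temperature and concentration, and $U$ a control. Tushar, Khan and Mohan [1] study the minimization of

$$
J(u,y,U)=\tfrac12\|u-u_d\|_0^2+\tfrac12\|y-y_d\|_0^2+\tfrac\lambda2\|U\|_0^2 \tag{1.2}
$$

subject to (1.1), over a nonempty set $\mathcal U_{ad}\subset L^2(\Omega)^3$ defined by box constraints. Their uniqueness theorem, optimality conditions and error estimates require smallness assumptions, which are formulated through the bounds

$$
\|u\|_1\le C_u\big(\|y^D\|_{1/2,\Gamma}+\|U\|_{L^{4/3}}\big),\qquad
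\|y\|_1\le C_y\big(\|y^D\|_{1/2,\Gamma}+\|U\|_{L^{4/3}}\big).\tag{1.3}
$$

In the derivation of (1.3), the momentum equation is tested with $u$ alone, and only the lower bound on $K^{-1}$ is used. We ask how much could be gained by using the full momentum equation, if the result is to remain valid for every permeability with that lower bound.

### 1.1. Assumptions

Except in Remark 4.3, $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain. The hypotheses on the data are those of [1]:

- $y^D\in H^{1/2}(\Gamma)^2$ and $U\in L^{4/3}(\Omega)^3$;
- $\nu$ is Lipschitz, with $0<\nu_1\le\nu\le\nu_2$;
- $F:\mathbb R^2\to\mathbb R^3$ is Lipschitz, with $F(0)=0$;
- $D$ is a constant, possibly nonsymmetric, $2\times2$ matrix with $s\cdot Ds\ge\alpha_2|s|^2$ for some $\alpha_2>0$.

For $\alpha>0$, let $\mathcal K_\alpha$ be the set of measurable symmetric matrix fields $K$ such that $K^{-1}$ is bounded and $K^{-1}\ge\alpha I$. The upper bound on $K^{-1}$ may vary within $\mathcal K_\alpha$.

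### 1.2. Related works

Existence and small-data uniqueness for the uncontrolled system are treated in [2, 3]. Permeability is used as a design variable in topology optimization [4], and matrix-valued drag terms arise by homogenization [5]. The question of what a class of coefficients can produce in the limit has been answered for linear elasticity in [6]. We know of no description of the strong limits of solutions of (1.1).

Energy bounds for convection go back to Howard [7] and Doering and Constantin [8]; see [9] for double diffusion. Their sharpness has been studied through wall-to-wall transport, where the momentum equation is replaced by a bound on $\|\nabla u\|_0$. For one scalar in a flat layer, Doering and Tobasco [10] attained the optimal transport rate up to a logarithm, and Kumar [11] removed the logarithm in three dimensions. Those flows need a body force designed to drive them, whereas here the force is prescribed. Section 5 uses the background method of [8], the test-function bound of [10], the branching geometry of [11], and a spectral representation in the manner of Avellaneda and Majda [12]. The idea that a passive structure can sustain doubly diffusive motion is that of the salt fountain [13].

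Section 3 is related to the generic absence of continuous or smooth first integrals [14, 15], and to loss of regularity in transport equations [16, 17]. The amplification of gradients by successive shears is an idea from the latter literature. The statement we need is proved below.

### 1.3. Main contributions and outline

Section 2 introduces the energy inequality. Section 3 shows that a generic divergence-free $H^1_0$ field cannot be split nontrivially into two such fields that point in the same direction (Proposition 3.3).

Our main result is Theorem 4.1: every field satisfying the strict energy inequality is a strong limit of solutions of (1.1) with the same data and with smooth $K\in\mathcal K_\alpha$. Hence every $H^1$-closed condition that holds for all solutions in all these media already follows from the strict energy inequality. Corollary 4.2 identifies the infimum of (1.2) over controls and media, for all but countably many $\alpha$.

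Section 5 treats $y^D=-Rx_3a$ and $F(y)=(b\cdot y)e_3$. Theorem 5.6 shows that the uncontrolled state is unique for all $R>0$ and all $K\in\mathcal K_\alpha$ if and only if

$$b\cdot Da\le0\quad\text{and}\quad b\cdot D^{-1}a\le0 .$$

Otherwise, for large $R$ and $\|U\|_{L^{4/3}}\le P$, the optimal replacements for (1.3) over $\mathcal K_\alpha$ are

$$\|u\|_1\le C(R^{3/4}+P),\qquad \|y\|_1\le C(R^{5/4}+RP^{1/3}).$$

Our media are obtained by compactness and are strongly anisotropic. We claim no lower bounds for a single fixed medium or for scalar permeabilities.

### 1.4. Notations

We write $(\cdot,\cdot)$ for the integral pairing, $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|_0$ on $H_0^1$. Points are $x=(x',x_3)$, and $d_\Gamma$ is the distance to $\Gamma$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$. Let

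$$X=\{v\in H_0^1(\Omega)^3:\operatorname{div}v=0\},\qquad \mathcal V=X\cap C_c^\infty(\Omega)^3,\qquad \Sigma=(0,1)^2 .$$

We use three standard facts [18, 19, 20].

- $\mathcal V$ is dense in $X$, and $X$ embeds compactly in $L^4$.
- A function in $C_c^\infty(G)$ with zero integral, where $G$ is open and connected, is the divergence of a field in $C_c^\infty(G)^3$.
- Hardy's inequality $\|\psi/d_\Gamma\|_0\le C\|\nabla\psi\|_0$ holds on $H_0^1(\Omega)$.

## 2. The governing equation

**Lemma 2.1 (Elimination of the scalars).** *For each $v\in X$, the problem $-\operatorname{div}(D\nabla y)+(v\cdot\nabla)y=0$, $y|_\Gamma=y^D$, has a unique solution $y(v)=(T(v),S(v))\in H^1(\Omega)^2$. The map $v\mapsto y(v)$ is continuous from $X$, with the $L^4$ norm, into $H^1(\Omega)^2$.*

*Proof.* The convection form is bounded and skew-symmetric on $H_0^1$, so the Lax–Milgram theorem applies after lifting $y^D$. Testing the difference of two equations with $y(v)-y(w)$ gives

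$$\alpha_2\|\nabla(y(v)-y(w))\|_0\le\|v-w\|_{L^4}\|y(w)\|_{L^4}.\qquad\square$$

A field $u\in X$ is a *solution* for the medium $K$ if

$$(K^{-1}u,\phi)+(\nu(T(u))\nabla u,\nabla\phi)+((u\cdot\nabla)u,\phi)=(F(y(u))+U,\phi)\qquad\forall\phi\in X.\tag{2.1}$$

The pressure is then recovered by de Rham's theorem. Let $\mathcal S_\alpha$ be the set of all solutions for all $K\in\mathcal K_\alpha$, the other data being fixed. Define

$$
\begin{aligned}
A_\alpha(v;w,\phi)&=\alpha(w,\phi)+(\nu(T(v))\nabla w,\nabla\phi)+((v\cdot\nabla)w,\phi),\\
\mathcal E_\alpha(u)&=(F(y(u))+U,u)-(\nu(T(u))\nabla u,\nabla u)-\alpha\|u\|_0^2 .
\end{aligned}
$$

Then $A_\alpha(v;w,w)\ge\nu_1\|\nabla w\|_0^2$ for $v,w\in X$, and $\mathcal E_\alpha$ is continuous on $X$. Taking $\phi=u$ in (2.1) gives the *energy inequality*

$$\mathcal E_\alpha(u)\ge0\qquad\text{for all }u\in\mathcal S_\alpha.\tag{2.2}$$

## 3. Indecomposable velocity fields

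For $u\in X$, let

$$\mathcal C(u)=\{v\in X:\ v=fu\ \text{a.e. for some measurable } f:\Omega\to[0,1]\}.$$

We call $u$ *indecomposable* if $\mathcal C(u)$ is the segment $[0,1]u=\{tu:0\le t\le1\}$.

Where $u$ is smooth and nonzero, the factor $f$ is locally in $H^1$ and satisfies $u\cdot\nabla f=0$. We therefore look for small perturbations that suppress such first integrals. Put $\Sigma'=(\frac14,\frac34)^2$, $Z=\Sigma\times(0,6)$ and $Z'=\Sigma'\times(0,6)$.

**Lemma 3.1 (Perturbation of a uniform flow).** *There are divergence-free fields $w_n\in C_c^\infty(Z)^3$, tending to zero uniformly and in $H^1$, with the following property. If, along a subsequence, $f_n\rightharpoonup f$ in $H^1(Z)$ and $(e_3+w_n)\cdot\nabla f_n=0$, then $f$ is constant on $Z'$.*

*Proof.* Uniform convergence of $w_n$ gives $\partial_3f=0$. It suffices to construct perturbations in $Y=\Sigma\times(0,3)$ that force $\partial_2f=0$ on $\Sigma'$. The same construction in $\Sigma\times(3,6)$, with $x_1$ and $x_2$ exchanged, then forces $\partial_1f=0$ on $\Sigma'$.

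*Step 1: the shears.* For $n\ge8$, choose a smooth $1/n$-periodic function $s_n(x_1)$ of mean zero such that

$$\|s_n'\|_{L^2(0,1)}\le 1/n,\qquad \|s_n'\|_{L^4(0,1)}\ge n .$$

For example, let $s_n'$ consist of two opposite, tall and sufficiently narrow bumps per period. Note that $|s_n|\le1/n$.

Fix $\chi\in C_c^\infty(\Sigma)$ equal to $1$ on $(\frac18,\frac78)^2$, and $0\le\zeta\in C_c^\infty(0,1)$ with integral $1$. With $\nabla^\perp=(-\partial_2,\partial_1,0)$ and $\gamma_n=\chi s_n'$, set

$$
\begin{aligned}
h_n&=e_3+\zeta(x_3-1)\,\nabla^\perp\Big(\chi\int_0^{x_1}s_n\Big),\\
h_{n,m}&=h_n+\big(\zeta(x_3)+\zeta(x_3-2)\big)\,\nabla^\perp\big(m^{-2}\gamma_n\cos mx_2\big).
\end{aligned}
$$

These fields are divergence free, and $h_n\to e_3$ uniformly and in $H^1$. For fixed $n$, we have $h_{n,m}\to h_n$ uniformly as $m\to\infty$, and

$$\limsup_{m\to\infty}\|h_{n,m}-h_n\|_{H^1(Y)}\le C\|\gamma_n\|_{L^2(\Sigma)}\le C/n.\tag{3.1}$$

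Let $\mathcal F(h)=\{f:\|f\|_{H^1(Y)}\le1,\ h\cdot\nabla f=0\}$. A function $f\in\mathcal F(h_n)$ equals some $f^-(x')$ for $0<x_3<1$ and some $f^+(x')$ for $2<x_3<3$. Let $\mathcal G_n$ be the set of $f\in\mathcal F(h_n)$ for which

$$\|\gamma_n\partial_1f^\pm\|_{L^2(\Sigma)}\le C_0:=2\|\zeta'\|_{L^2}/\|\zeta\|_{L^2}^2.\tag{3.2}$$

*Step 2: effect of the outer shears.* Fix $n$, and let $f_m\in\mathcal F(h_{n,m})$ converge weakly to $f$ along a subsequence. Then $f\in\mathcal F(h_n)$, and $f_m\to f$ in $L^2$. We claim that $f\in\mathcal G_n$.

On $\Sigma\times(0,1)$,

$$\partial_3f_m+m^{-1}\zeta\gamma_n\sin(mx_2)\,\partial_1f_m=O(m^{-2})\quad\text{in }L^2 .$$

Multiply by $m\zeta\psi\sin(mx_2)$, where $\psi\in C_c^\infty(\Sigma)$. Integrating the first term by parts in $x_3$ and then in $x_2$ gives

$$\int\zeta^2\gamma_n\psi\sin^2(mx_2)\,\partial_1f_m=\int\zeta'\cos(mx_2)\,\partial_2(\psi f_m)+O(m^{-1}).$$

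Integration by parts in $x_1$ and strong convergence show that the left side tends to $\frac12\|\zeta\|_{L^2}^2\int_\Sigma\gamma_n\psi\,\partial_1f^-$. On the right, the term containing $f_m\partial_2\psi$ tends to zero, and the other term has modulus at most $\|\zeta'\|_{L^2}\|\psi\|_{L^2}$. This proves (3.2) for $f^-$, and the proof for $f^+$ is identical.

By the claim, Rellich's theorem and (3.1), we can choose $m(n)$ with two properties. First, $w_n=h_{n,m(n)}-e_3$ tends to zero uniformly and in $H^1$. Second,

$$\operatorname{dist}_{L^2(Y)}(f,\mathcal G_n)\le1/n\qquad\text{for all }f\in\mathcal F(e_3+w_n).\tag{3.3}$$

*Step 3: effect of the middle shear.* Let $f\in\mathcal G_n$. Following the trajectories of $h_n$ gives $f^-=f^+\circ\Theta_n$ on $\Sigma'$, where $\Theta_n(x')=(x_1,x_2+s_n(x_1))$. Hence

$$s_n'\,\partial_2f^-=\partial_1f^--(\partial_1f^+)\circ\Theta_n\qquad\text{on }\Sigma'.$$

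The map $\Theta_n$ preserves area and $x_1$. Multiplying by $s_n'$ and using (3.2), we obtain $\|(s_n')^2\partial_2f^-\|_{L^2(\Sigma')}\le2C_0$.

Put $\rho_n=(s_n')^4/\|s_n'\|_{L^4(0,1)}^4$. Then

$$\int_{\Sigma'}\rho_n|\partial_2f^-|^2\le4C_0^2n^{-4}.$$

The weight $\rho_n$ is nonnegative, $1/n$-periodic and of mean one, so $I_n(x_1)=\int_0^{x_1}(\rho_n-1)$ satisfies $|I_n|\le1/n$. For $\psi\in C_c^\infty(\Sigma')$, it follows that

$$\Big|\int f^-\partial_2\psi\Big|=\Big|-\int\rho_n\psi\,\partial_2f^-+\int I_n\,\partial_1(f^-\partial_2\psi)\Big|\le C_\psi/n.\tag{3.4}$$

Finally, let $f_n\rightharpoonup f$ be as in the statement. After multiplying by a constant, $f_n\in\mathcal F(e_3+w_n)$. By (3.3), $f$ is an $L^2(Y)$ limit of elements of $\mathcal G_n$. Thus (3.4) gives $\partial_2f=0$ on $\Sigma'$. $\square$

**Lemma 3.2 (Perturbation of a general flow).** *Let $u\in\mathcal V$, and let $G$ be a connected open set with $\overline G\subset O:=\{u\neq0\}$. There are $u_n\in\mathcal V$ with $u_n\to u$ in $X$ and the following property. If $v_n=f_nu_n\in\mathcal C(u_n)$ is bounded in $X$ along a subsequence, then a further subsequence of $f_n$ converges in $L^2(G)$ to a constant.*

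*Proof.* Let $\varphi_t$ be the volume-preserving flow of $u$. Call a smooth embedding $\sigma:\overline\Sigma\to O$ a *section* if $\det(\partial_1\sigma,\partial_2\sigma,u\circ\sigma)$ is a nonzero constant, and call $\sigma(\Sigma')$ its *core*.

Every point of $O$ lies in a core: take a small transversal surface, and replace one coordinate on it by a primitive of the flux density. Images of sections under $\varphi_t$ are sections, and so are rescaled restrictions to subsquares.

*Step 1: disjoint sections.* We find finitely many pairwise disjoint sections such that every orbit through $\overline G$ meets one of their cores. This is a standard construction; compare [21].

Cover $\overline G$ by the orbits of the cores of finitely many sections, and treat these sections in turn. Suppose that those already treated have been replaced by disjoint sections with union $E$, and let $\sigma$ be the next one. Choose $\tau>0$ so that $(x',t)\mapsto\varphi_t(\sigma(x'))$ is injective on $\overline\Sigma\times[0,\tau]$.

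By transversality, each of these orbit segments meets $E$ finitely often. So every point of $\sigma(\overline{\Sigma'})$ lies in the core of a small subsection whose image under $\varphi_t$ avoids $E$ for an open interval of times $t\in(0,\tau)$. Finitely many such cores cover $\sigma(\overline{\Sigma'})$. Move the corresponding subsections by pairwise distinct admissible times, and use them in place of $\sigma$.

*Step 2: the perturbation.* Let $\sigma_j$ be the resulting sections. For small $\tau>0$, the maps $\Psi_j(x)=\varphi_{\tau x_3}(\sigma_j(x'))$ embed $\overline Z$ in $O$. They have disjoint images and constant Jacobians, and $\partial_3\Psi_j=\tau\,u\circ\Psi_j$. Define

$$u_n\circ\Psi_j=\tau^{-1}\nabla\Psi_j\,(e_3+w_n)\quad\text{on }Z,\qquad u_n=u\quad\text{elsewhere}.$$

Then $u_n\in\mathcal V$, and $u_n\to u$ uniformly and in $X$.

For large $n$, the field $u_n$ has no zeros in $O$. There $f_n=v_n\cdot u_n/|u_n|^2$ satisfies

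$$u_n\cdot\nabla f_n=0,\qquad |u_n||\nabla f_n|\le|\nabla v_n|+|\nabla u_n| .$$

A subsequence therefore converges weakly in $H^1_{loc}(O)$, and strongly in $L^2(G)$, to some $f$ with $u\cdot\nabla f=0$.

By Lemma 3.1, $f$ is constant on each $\Psi_j(Z')$, and hence on each $\varphi_t(\Psi_j(Z'))$. These open sets cover the connected set $G$, so $f$ is constant on $G$. $\square$

**Proposition 3.3 (Generic indecomposability).** *The indecomposable fields form a dense $G_\delta$ subset of $X$.*

*Proof.* For $k\in\mathbb N$, let

$$d_k(u)=\sup\{\operatorname{dist}_{L^2}(v,[0,1]u):\ v\in\mathcal C(u),\ \|v\|_1\le k\}.$$

The indecomposable fields are exactly those in $\bigcap_k\{d_k<1/k\}$. By Baire's theorem, it suffices to show that each of these sets is open and dense.

If $u_n\to u$ in $X$ and $v_n\in\mathcal C(u_n)$ with $\|v_n\|_1\le k$, then a subsequence of $(u_n,v_n)$ converges in $L^2$ and almost everywhere. The limit $v$ of $v_n$ lies in $\mathcal C(u)$ and satisfies $\|v\|_1\le k$. So $d_k$ is upper semicontinuous, which proves openness.

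For density, let $w\in\mathcal V$. Choose a connected open set $G_0\Subset\Omega$ containing its support, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{G_0}$. By Sard's theorem, there are arbitrarily small vectors $z\ne0$ such that $-z$ is a regular value of $w$. The field

$$u=w+\tfrac12\operatorname{curl}(\chi\,z\times x)\in\mathcal V$$

equals $w+z$ on $\overline{G_0}$. It has finitely many zeros there, all in $G_0$. Remove small closed balls around them from $G_0$ to obtain a connected open set $G$. If $z$ and the balls are small, then $u$ is close to $w$ and $\|u\|_{L^2(\Omega\setminus G)}<1/k$.

Let $u_n$ be given by Lemma 3.2. For $v_n=f_nu_n\in\mathcal C(u_n)$ and $t\in[0,1]$,

$$\|v_n-tu_n\|_0\le\|(f_n-t)u_n\|_{L^2(G)}+\|u_n\|_{L^2(\Omega\setminus G)} .$$

Lemma 3.2 now gives $\limsup_nd_k(u_n)\le\|u\|_{L^2(\Omega\setminus G)}<1/k$. $\square$

## 4. Sufficiency of the energy inequality

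A strong anisotropic drag can confine the velocity to $\mathcal C(u)$. If $u$ is indecomposable, only the amplitude remains free, and the strict energy inequality drives it to its largest value.

**Theorem 4.1 (Realization).** *Let $d=3$, let the assumptions of Section 1.1 hold, and let $u\in X$ satisfy $\mathcal E_\alpha(u)>0$. Then there are media $K_n\in\mathcal K_\alpha$, smooth on $\overline\Omega$, and corresponding solutions $v_n$ of (2.1) such that*

$$\|v_n-u\|_1+\|y(v_n)-y(u)\|_1\to0 .$$

*Moreover, with closures taken in the norm of $X$,*

$$\{u\in X:\mathcal E_\alpha(u)\ge0\}=\bigcap_{0<\beta<\alpha}\overline{\mathcal S_\beta}.\tag{4.1}$$

*Proof.* The set $\{\mathcal E_\alpha>0\}$ is open. By Proposition 3.3 and a diagonal argument, we may assume for the first assertion that $u$ is indecomposable.

*Step 1: localization.* For $v\in X$, define $r(v)\in X'$ by

$$\langle r(v),\phi\rangle=(F(y(v))+U,\phi)-A_\alpha(v;u,\phi).$$

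By Lemma 2.1, Hölder's inequality and dominated convergence, $r$ is continuous from the $L^4$ norm to the norm of $X'$. Since $\langle r(u),u\rangle=\mathcal E_\alpha(u)>0$, there is $\rho>0$ such that

$$\langle r(v),u\rangle\ge0\qquad\text{whenever }\|v-u\|_{L^4}\le\rho.\tag{4.2}$$

Let $\pi v=u+\min\{1,\rho/\|v-u\|_{L^4}\}(v-u)$. By the estimate in Lemma 2.1, $y(\pi v)$ is bounded in $H^1$ uniformly in $v\in X$.

For a bounded, positive semidefinite matrix field $B$, the Lax–Milgram theorem gives a unique $w\in X$ with

$$A_\alpha(\pi v;w,\phi)+(Bw,\phi)=(F(y(\pi v))+U,\phi)\qquad\forall\phi\in X.\tag{4.3}$$

Its norm is bounded independently of $v$ and $B$. Fix a closed ball $\mathcal B\subset X$ containing $u$ and all these solutions. We give $\mathcal B$ the $L^4$ topology, in which it is compact and convex.

*Step 2: the drag.* For $z\in\mathbb R^3$, let $g(x,z)$ be $z$ minus its nearest point in the segment $[0,1]u(x)$. This function is Lipschitz in $z$, uniformly in $x$. The projection inequality at the two endpoints gives

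$$g\cdot z\ge|g|^2,\qquad g\cdot(z-u(x))\ge|g|^2.\tag{4.4}$$

For $\varepsilon>0$, put

$$B^\varepsilon(x,z)=\frac{g\otimes g}{\varepsilon+g\cdot z}.$$

This symmetric matrix is continuous in $z$. By (4.4),

$$0\le B^\varepsilon\le I,\qquad |B^\varepsilon z-g|\le\frac{\varepsilon|g|}{\varepsilon+|g|^2}\le\frac{\sqrt\varepsilon}2 .$$

The map $v\mapsto B^\varepsilon(\cdot,v)$ is continuous from $\mathcal B$ into $L^4$, so its image is compact. After extension by zero, mollification converges uniformly on this image.

Choose first $\varepsilon$ and then the mollification radius small. For every $n$ we obtain smooth, symmetric, positive semidefinite fields $B_n[v]$, depending continuously on $v\in\mathcal B$ in the uniform norm, with

$$\|B_n[v]v-g(\cdot,v)\|_0\le n^{-2}\qquad\forall v\in\mathcal B.\tag{4.5}$$

*Step 3: a fixed point.* Map $v\in\mathcal B$ to the solution of (4.3) with $B=nB_n[v]$. This map is continuous on $\mathcal B$: along a convergent sequence of arguments, every weak limit of the solutions solves the limiting linear problem, whose solution is unique. Schauder's theorem gives $v_n\in\mathcal B$ with

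$$A_\alpha(\pi v_n;v_n,\phi)+n(B_n[v_n]v_n,\phi)=(F(y(\pi v_n))+U,\phi)\qquad\forall\phi\in X.\tag{4.6}$$

*Step 4: convergence.* Pass to a subsequence with $v_n\to v$ weakly in $X$ and strongly in $L^4$. Taking $\phi=v_n$ in (4.6) and using (4.4) and (4.5) gives $n\|g(\cdot,v_n)\|_0^2\le C$. Thus $v\in\mathcal C(u)$, and so $v=tu$ for some $t\in[0,1]$.

Now take $\phi=v_n-u$. By (4.4) and (4.5), the drag term is at least $-C/n$. Therefore

$$\nu_1\|\nabla(v_n-u)\|_0^2\le\langle r(\pi v_n),v_n-u\rangle+C/n .$$

The right side tends to $(t-1)\langle r(\pi v),u\rangle$, which is nonpositive by (4.2). Hence $v_n\to u$ in $X$, and $\pi v_n=v_n$ for large $n$. Equation (4.6) is then (2.1) with

$$K_n^{-1}=\alpha I+nB_n[v_n].$$

The convergence of $y(v_n)$ follows from Lemma 2.1.

*Step 5: proof of (4.1).* The inclusion $\supset$ follows from (2.2) and continuity.

Conversely, let $0<\beta<\alpha$. If $u\ne0$ and $\mathcal E_\alpha(u)\ge0$, then $\mathcal E_\beta(u)>0$, so $u\in\overline{\mathcal S_\beta}$. It remains to treat $u=0$. If the functional $F(y(0))+U$ vanishes on $X$, then $0$ is a solution. Otherwise it is positive on some $w\in X$. Then $\mathcal E_\beta(tw)>0$ for small $t>0$, and again $0\in\overline{\mathcal S_\beta}$. $\square$

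**Corollary 4.2 (Relaxation of the control problem).** *Let $j(\alpha)$ be the infimum of (1.2) over all $K\in\mathcal K_\alpha$, all $U\in\mathcal U_{ad}$ and all corresponding solutions. Let $j_{\rm rel}(\alpha)$ be the infimum of $J(u,y(u),U)$ over all $(u,U)\in X\times\mathcal U_{ad}$ that satisfy the single inequality $\mathcal E_\alpha(u)\ge0$. Then*

$$j_{\rm rel}(\alpha)\le j(\alpha)\le j_{\rm rel}(\alpha')\qquad\text{for all }\alpha'>\alpha .$$

*In particular, $j(\alpha)=j_{\rm rel}(\alpha)$ for all but countably many $\alpha$.*

*Proof.* For each fixed $U$, apply (2.2), (4.1) and the continuity of $u\mapsto J(u,y(u),U)$. The monotone function $j_{\rm rel}$ has at most countably many discontinuities. $\square$

**Remark 4.3 (Failure in two dimensions).** Let $\Omega$ be a disc and $y^D=0$, so that $y=0$. Take nonzero functions $\psi_1,\psi_2\ge0$ in $C_c^\infty(\Omega)$ with disjoint supports, and set

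$$\psi=\psi_1-\psi_2,\qquad u=\nabla^\perp\psi,\qquad U=-\Lambda\nabla^\perp\psi_2 .$$

Then $\mathcal E_\alpha(u)>0$ for large $\Lambda$.

Any solution has the form $v=\nabla^\perp\phi$ with $\phi\in H_0^2$. For smooth $f\ge0$, test (2.1) with $f(\phi)v\in X$. The convection term vanishes and the drag term is nonnegative, so

$$\nu(0)\big(\nabla v,\nabla(f(\phi)v)\big)\le(U,f(\phi)v).$$

This inequality is preserved under strong $H^1$ limits of $v$.

Now take $v=u$, and let $f$ increase to the indicator function of $(0,\infty)$. The right side is zero. The left side equals $\nu(0)\big(\Delta^2\psi,\int_0^\psi f\big)$, which tends to $\nu(0)\|\Delta\psi_1\|_0^2>0$. Hence $u\notin\overline{\mathcal S_\alpha}$.

## 5. Sharp estimates for linearly stratified data

Fix $a,b\in\mathbb R^2$ with $a\neq0$. In this section,

$$y^D=-Rx_3a\quad(R>0),\qquad F(y)=(b\cdot y)e_3,\qquad \kappa_\pm:=b\cdot D^{\pm1}a.\tag{5.1}$$

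Constants depend only on $\Omega,D,a,b,\nu_1,\nu_2$ and $\alpha$. For $U=0$, the rest state $u=0$, $y=-Rx_3a$ is a solution in every medium.

In general, $y(u)=-Rx_3a+R\theta$, where $\theta\in H_0^1(\Omega)^2$ solves $-D\Delta\theta+(u\cdot\nabla)\theta=a\,u_3$. Since $x_3e_3$ is a gradient,

$$\mathcal E_\alpha(u)=RW(u)+(U,u)-(\nu(T(u))\nabla u,\nabla u)-\alpha\|u\|_0^2,\qquad W(u):=(b\cdot\theta,u_3).\tag{5.2}$$

### 5.1. The work of the buoyancy force

Equip $H_0^1(\Omega)$ with the inner product $(\nabla\cdot,\nabla\cdot)$. For $u\in X$, define a bounded skew-adjoint operator $L$ and an element $q$ of this space by

$$(\nabla L\phi,\nabla\psi)=(u\cdot\nabla\phi,\psi),\qquad(\nabla q,\nabla\psi)=(u_3,\psi).$$

After complexification, let $\mu$ be the spectral measure of $-iL$ associated with $q$. Then $\mu(\mathbb R)=\|u_3\|_{-1}^2$. Put

$$N(u)=\|\nabla(I+L)^{-1}q\|_0^2 .$$

**Lemma 5.1 (Spectral representation).** *For $t>0$,*

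$$N(tu)=\int\frac{t^2\,d\mu(s)}{1+t^2s^2},\qquad W(tu)=t^2\!\int k(ts)\,d\mu(s),\qquad k(s)=\frac{(\det D)^2\kappa_-+\kappa_+s^2}{|\det(D+isI)|^2}.$$

*Moreover, $\|\nabla\theta\|_0^2\asymp N(u)$ and $|W(u)|\le CN(u)$.*

*Proof.* The equation for $\theta$ reads $D\theta+L\theta=aq$. Hence $\theta$ is obtained from $q$ by the spectral multiplier $(D+isI)^{-1}a$.

The eigenvalues of $D$ have positive real parts. So the squared length of this multiplier is comparable to $(1+s^2)^{-1}$, and $|\det(D+isI)|^2\asymp(1+s^2)^2$.

Since $W$ is real, it is the integral against $\mu$ of

$$\operatorname{Re}\,b\cdot(D+isI)^{-1}a=b\cdot D(D^2+s^2I)^{-1}a .$$

This equals $k(s)$, because the adjugate of the $2\times2$ matrix $D^2+s^2I$ is $(\det D)^2D^{-2}+s^2I$. Finally, replacing $u$ by $tu$ multiplies both $L$ and $q$ by $t$. $\square$

**Lemma 5.2 (Bounds on $N$; cf. [8, 10]).** *For $u\in X$, $0<\varepsilon\le1$ and $0\neq\xi\in H_0^1(\Omega)$,*

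$$\frac{(u_3,\xi)^2}{(\|\nabla\xi\|_0+\|u\cdot\nabla\xi\|_{-1})^2}\le N(u)\le C\Big(\varepsilon^{-1}+\int_{\{d_\Gamma<\varepsilon\}}|u|^2\Big).\tag{5.3}$$

*Consequently,*

$$N(u)\le C\big(1+\|\nabla u\|_0^{2/3}\big).\tag{5.4}$$

*Proof.* Let $\vartheta=(I+L)^{-1}q$. The lower bound follows from $(u_3,\xi)=(\nabla\vartheta,\nabla(I-L)\xi)$.

For the upper bound, put $\chi=\min\{1,d_\Gamma/\varepsilon\}$ and test the equation for $\vartheta$ with $\vartheta-\chi x_3$. This gives

$$\|\nabla(\vartheta-\chi x_3)\|_0\le\|\nabla(\chi x_3)\|_0+\|(1-\chi)x_3u\|_0 .$$

Since $|\{d_\Gamma<\varepsilon\}|\le C\varepsilon$, we obtain (5.3).

By Hardy's inequality, the integral in (5.3) is at most $C\varepsilon^2\|\nabla u\|_0^2$. The choice $\varepsilon=(1+\|\nabla u\|_0)^{-2/3}$ gives (5.4). $\square$

### 5.2. Branching flows in a Lipschitz domain

Let $Q=(0,1)^3$ and $\varrho(x)=\min\{x_3,1-x_3\}$.

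**Lemma 5.3 (An arch between two heights).** *There is a bi-Lipschitz embedding $\Phi:\overline Q\to\overline\Omega$, smooth in $Q$, whose image omits a ball in $\Omega$, such that*

$$d_\Gamma\circ\Phi\asymp\varrho,\qquad|\nabla^2\Phi|\le C/\varrho,\qquad\Phi_3(x',1)-\Phi_3(x',0)\ge c .$$

*Proof.* The boundary of a bounded open set cannot lie in finitely many horizontal planes. By compactness, there is thus a point of $\Gamma$ in no neighbourhood of which $x_3|_\Gamma$ is constant. In rotated coordinates centred there, $\Omega$ is locally the epigraph of a Lipschitz function $\phi$.

Let $\eta_t$ be a mollifier at scale $t$. For large $\Lambda$, the usual regularized flattening

$$\Theta(z,t)=\big(z,\Lambda t+(\eta_t*\phi)(z)\big)$$

is a bi-Lipschitz map from the closed upper half-space onto the closed epigraph. It satisfies $|\nabla^2\Theta|\le C/t$ and, near the origin, $d_\Gamma\circ\Theta\asymp t$.

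Choose points $z_0\pm re$ near the origin of $\mathbb R^2$, with $|e|=1$, such that $\Theta(z_0+re,0)$ is lower than $\Theta(z_0-re,0)$ in the original coordinates. For small $\varepsilon>0$, let

$$\Phi(x)=\Theta\big(z_0+(r+\varepsilon x_1)\cos(\pi x_3)\,e+\varepsilon x_2e^\perp,\ (r+\varepsilon x_1)\sin(\pi x_3)\big).$$

The inner map is a smooth embedding of $\overline Q$ whose last component is comparable to $\varrho$. All the assertions follow. $\square$

The next construction adapts Kumar's pipes [11]. We keep the pipes slender in the bulk. This yields an $H^{-1}$ bound on the vertical velocity, which is needed because $k$ may change sign.

**Lemma 5.4 (Branching flows).** *For all sufficiently small $\delta=4^{-j}$, there are $u^\delta\in\mathcal V$ and $\xi\in C_c^\infty(\Omega)$, supported in $\Phi(Q)\cap\{d_\Gamma\ge c\delta\}$, such that*

$$\|\nabla u^\delta\|_0^2\le C\delta^{-3},\qquad(u_3^\delta,\xi)\ge c\delta^{-1},\qquad\|\nabla\xi\|_0^2+\|u^\delta\cdot\nabla\xi\|_{-1}^2+\|u_3^\delta\|_{-1}^2\le C\delta^{-1}.$$

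*Proof.* *Step 1: building blocks.* Fix disjoint closed discs $E^\pm\subset\Sigma$, and smooth functions $\omega^\pm$ of integral $1$ supported in their interiors. Put $\omega=\omega^+-\omega^-$. Let $\xi_0\in C_c^\infty(\Sigma)$ equal $1$ on $E^+$ and $0$ on $E^-$. All functions are extended $1$-periodically in $x'$. Let $\eta$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac18,\infty)$. Write $\eta^{\rm t}=\eta(2-x_3)$ and $\eta^{\rm b}=\eta(x_3-1)$.

For each sign, consider the cylinder $\operatorname{int}E^\pm\times(\frac74,2)$ and the four cylinders

$$\{x'\in\Sigma:2x'\in\operatorname{int}E^\pm+\mathbb Z^2\}\times(1,\tfrac54).$$

Join these five cylinders by thin tubes in $\Sigma\times(\frac98,\frac{15}8)$. In three dimensions, this can be done so that the resulting connected open sets $G^\pm$ have disjoint closures, away from the lateral boundary.

The field $(\eta^{\rm t}\omega^\pm(x')+\eta^{\rm b}\omega^\pm(2x'))e_3$ has divergence in $C_c^\infty(G^\pm)$, with zero integral. Subtract a field in $C_c^\infty(G^\pm)^3$ to obtain a divergence-free field $V^\pm$.

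Let $\Xi_1$ be smooth, equal to $1$ on $G^+$, and equal to $0$ on $G^-$ and near the lateral boundary. The *junction* is the pair

$$V=V^+-V^-,\qquad\Xi=\eta^{\rm t}\xi_0(x')+\eta^{\rm b}\xi_0(2x')+(1-\eta^{\rm t}-\eta^{\rm b})\Xi_1 .$$

Since $\Xi$ is constant on each of $G^\pm$, we have $V\cdot\nabla\Xi=0$.

Similarly, correct $\eta^{\rm t}\omega e_3$ inside $\Sigma\times(1,2)$ to a divergence-free field $V^0$, and put $\Xi^0=\eta^{\rm t}\xi_0$. This pair is the *cap*. It vanishes near $x_3=1$, and the divergence theorem gives

$$\int_{\Sigma\times(1,2)}V^0\cdot\nabla\Xi^0=\int_\Sigma\omega\xi_0=1.\tag{5.5}$$

*Step 2: assembly.* Let $\ell=\sqrt\delta$. On the lower half of $Q$, define

$$
(\hat v,\hat\xi)(x)=\begin{cases}
0,&x_3\le\delta,\\
(V^0,\Xi^0)(x/\delta),&\delta\le x_3\le2\delta,\\
(V,\Xi)(x/r),&r\le x_3\le2r,\quad r=2\delta,4\delta,\dots,\ell,\\
(\omega(x'/\ell)e_3,\ \xi_0(x'/\ell)),&2\ell\le x_3\le\frac12 .
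\end{cases}
$$

Extend $\hat v_3$ and $\hat\xi$ evenly across $x_3=\frac12$, and $\hat v_1,\hat v_2$ oddly. The pieces match smoothly, have compact support in $Q$, and $\operatorname{div}\hat v=0$. Moreover,

$$|\hat v|+|\hat\xi|\le C,\qquad|\nabla\hat v|+|\nabla\hat\xi|\le\frac C{\min\{\varrho,\ell\}},\qquad \hat v\cdot\nabla\hat\xi=0\ \text{ unless }\delta\le\varrho\le2\delta.\tag{5.6}$$

Define $\xi\circ\Phi=\hat\xi$ and $v\circ\Phi=|\det\nabla\Phi|^{-1}\nabla\Phi\,\hat v$, extended by zero, and let $u^\delta=v/\delta$. A change of variables gives

$$(v\cdot\nabla\phi,\psi)=\int_Q(\psi\circ\Phi)\;\hat v\cdot\nabla(\phi\circ\Phi).\tag{5.7}$$

In particular, $v$ is divergence free.

*Step 3: estimates.* By (5.6) and Lemma 5.3,

$$\|\nabla v\|_0^2+\|\nabla\xi\|_0^2\le C(\delta^{-1}+\ell^{-2})\le C\delta^{-1}.$$

By (5.5), the integral of $\hat v\cdot\nabla\hat\xi$ is $\delta^2$ over each lower cap cell and $-\delta^2$ over each upper one. Since $\Phi_3$ is Lipschitz, (5.7) yields

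$$(v_3,\xi)=-\int_Q\Phi_3\,\hat v\cdot\nabla\hat\xi=\int_\Sigma\big(\Phi_3(x',1)-\Phi_3(x',0)\big)\,dx'+O(\delta)\ge c .$$

Let $\psi\in H_0^1(\Omega)$ with $\|\nabla\psi\|_0=1$, and put $\hat\psi=\psi\circ\Phi$. By Hardy's inequality, $\nabla\hat\psi$ and $\hat\psi/\varrho$ are bounded in $L^2(Q)$. Hence

$$|(v\cdot\nabla\xi,\psi)|\le C\|\varrho\,\hat v\cdot\nabla\hat\xi\|_{L^2(Q)}\le C\sqrt\delta .$$

Finally, $(v_3,\psi)=\int_Q\hat\psi\,\hat v\cdot\nabla\Phi_3$. The region $\varrho<2\ell$ contributes at most $C\ell$. On the rest of $Q$, we have $\hat v=\omega(x'/\ell)e_3$, which has mean zero on horizontal squares of side $\ell$. Poincaré's inequality on these squares bounds the remaining contribution by

$$C\ell\,\|\nabla(\hat\psi\,\partial_3\Phi_3)\|_{L^2(Q)}\le C\ell .$$

Thus $\|v_3\|_{-1}\le C\sqrt\delta$. Dividing $v$ by $\delta$ gives all the assertions. $\square$

**Lemma 5.5 (Choice of the amplitude).** *Suppose that $\kappa_+>0$ or $\kappa_->0$. There is $\Lambda>1$, independent of $\delta$, such that $W(tu^\delta)\ge c/\delta$ for some $t\in[1/\Lambda,\Lambda]$.*

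*Proof.* Put $n(t)=N(tu^\delta)$ and $m(t)=n(t)/t^2$. By Lemma 5.1, $n$ is nondecreasing, $m$ is nonincreasing, and $m\le\|u^\delta_3\|_{-1}^2$. Lemma 5.4 and (5.3), with $\varepsilon=c\delta$, give

$$n(1)=m(1)\ge c/\delta,\qquad n(t)+m(t)\le C/\delta\quad\text{for all }t>0 .$$

If $\kappa_+>0$, then

$$k(s)\ge\frac c{1+s^2}-\frac C{(1+s^2)^2}.$$

By Lemma 5.1, this implies $W(tu^\delta)\ge c\,n(t)-Ct\,n'(t)$. Therefore

$$\int_1^\Lambda W(tu^\delta)\,\frac{dt}t\ge\frac{c\log\Lambda-C}\delta .$$

If $\kappa_->0$, then

$$k(s)\ge\frac c{1+s^2}-\frac{Cs^2}{(1+s^2)^2}.$$

This implies $t^{-2}W(tu^\delta)\ge c\,m(t)+Ct\,m'(t)$. Therefore

$$\int_{1/\Lambda}^1W(tu^\delta)\,\frac{dt}{t^3}\ge\frac{c\log\Lambda-C}\delta .$$

In either case, a sufficiently large fixed $\Lambda$ proves the claim. $\square$

### 5.3. Uniqueness and growth rates

**Theorem 5.6 (Dichotomy).** *Let $\Omega\subset\mathbb R^3$ and the coefficients satisfy the assumptions of Section 1.1, with data (5.1).*

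*(i) Suppose that $\kappa_+\le0$ and $\kappa_-\le0$. Then every solution satisfies $\|u\|_1\le C\|U\|_{L^{4/3}}$, for all $R>0$ and all $K\in\mathcal K_\alpha$. In particular, for $U=0$ the rest state is the only solution.*

*(ii) Suppose that $\kappa_+>0$ or $\kappa_->0$. Then there is $R_0$ such that, for all $R\ge R_0$ and $P\ge0$,*

$$\sup\|u\|_1\asymp R^{3/4}+P,\qquad\sup\|y\|_1\asymp R^{5/4}+RP^{1/3}.$$

*The suprema are over all $K\in\mathcal K_\alpha$, all $U$ with $\|U\|_{L^{4/3}}\le P$, and all corresponding solutions. Smooth $K$ and $U$ suffice for the lower bounds. In particular, for $U=0$ and every $R\ge R_0$, uniqueness fails in some smooth medium.*

*Proof.* In case (i), $k\le0$ and hence $W\le0$. The assertion follows from (2.2) and (5.2).

In case (ii), let $R\ge1$ and $M=R^{3/4}+P$.

*Upper bounds.* By (2.2), (5.2), Lemma 5.1 and (5.4),

$$\nu_1\|\nabla u\|_0^2\le CR\big(1+\|\nabla u\|_0^{2/3}\big)+CP\|\nabla u\|_0 .$$

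Thus $\|u\|_1\le CM$, and $\|y\|_1\le CR(1+N(u)^{1/2})\le CRM^{1/3}$.

*Lower bounds.* It suffices to find a smooth $U$ with $\|U\|_{L^{4/3}}\le P$ and a field $u\in X$ such that

$$\mathcal E_\alpha(u)>0,\qquad N(u)\ge cM^{2/3}.\tag{5.8}$$

Indeed, for large $R_0$, (5.4) then gives $\|u\|_1\ge cM$, and Lemma 5.1 gives

$$\|y(u)\|_1\ge R\|\nabla\theta\|_0-CR\ge cRM^{1/3}.$$

Theorem 4.1 provides exact solutions in smooth media with the same bounds, up to a factor $2$.

First let $P\ge C_1R^{3/4}$, with $C_1$ to be chosen. Fix $z\in\mathcal V$ supported outside $\Phi(\overline Q)$, with $\|z\|_{L^{4/3}}=1$. For $0<\varepsilon<1$, choose $\delta=4^{-j}$ with $\varepsilon P/8<\delta^{-3/2}\le\varepsilon P$, and set

$$U=Pz,\qquad u=\varepsilon Pz+u^\delta .$$

Then $\|u\|_1\le C\varepsilon P$. By (5.2) and (5.4),

$$\mathcal E_\alpha(u)\ge\varepsilon P^2\|z\|_0^2-C\varepsilon^2P^2-CRP^{2/3}.$$

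This is positive if we fix first $\varepsilon$ small and then $C_1$ large. Since $z$ vanishes on the support of $\xi$, Lemma 5.4 and (5.3) give $N(u)\ge c/\delta\ge cM^{2/3}$.

Now let $P<C_1R^{3/4}$. Take $U=0$, choose $\delta=4^{-j}$ with $C_2R^{-1/2}\le\delta<4C_2R^{-1/2}$, and let $u=tu^\delta$ be given by Lemma 5.5. For a large fixed $C_2$,

$$\mathcal E_\alpha(u)\ge cR\delta^{-1}-C\delta^{-3}>0 .$$

Also $N(u)\ge cW(u)\ge cR^{1/2}\ge cM^{2/3}$.

In both cases $\delta$ is small enough for Lemma 5.4 once $R_0$ is large. This proves (5.8). $\square$

**Corollary 5.7 (Exact smallness threshold).** *In case (ii), let $\nu$ be constant and $U=0$. Then*

$$R_*=\inf\Big\{\frac{\nu\|\nabla u\|_0^2+\alpha\|u\|_0^2}{W(u)}:\ u\in X,\ W(u)>0\Big\}$$

*is positive and finite. For $R<R_*$, the solution is unique for every $K\in\mathcal K_\alpha$. For each $R>R_*$, some smooth $K\in\mathcal K_\alpha$ admits at least two solutions.*

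*Proof.* Finiteness follows from Lemma 5.5, and positivity from $|W(u)|\le C\|u_3\|_{-1}^2$.

If $R<R_*$, then $\mathcal E_\alpha(u)<0$ for all $u\ne0$, so (2.2) leaves only the rest state. If $R>R_*$, then $\mathcal E_\alpha(u)>0$ for some $u\neq0$, and Theorem 4.1 gives a nonzero solution in addition to the rest state. $\square$

**Remark 5.8 (Comparison with (1.3)).** In case (ii), take $U=0$, so that the size of the data is $\|y^D\|_{1/2,\Gamma}\asymp R$. For large $R$, the best constants in (1.3) that are valid throughout $\mathcal K_\alpha$ satisfy

$$C_u\asymp R^{-1/4},\qquad C_y\asymp R^{1/4}.$$

So the velocity bound can be improved by exactly a quarter power, while the bound on $y$ cannot hold with a constant independent of both the data and the medium.

**Remark 5.9 (Soret and Dufour effects).** The porous cavity example in [1] uses

$$D=\begin{pmatrix}0.2&0.1\\0.1&0.1\end{pmatrix}.$$

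Use this matrix in (5.1), with $b=(1,0)$ and $a=(-1,\sigma)$. The buoyancy is then purely thermal and the temperature is stably stratified. We find $\kappa_+=(\sigma-2)/10$ and $\kappa_-=-10(1+\sigma)$. The uncontrolled state is therefore unique for all amplitudes and all media exactly when $-1\le\sigma\le2$.
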